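# The Worst-Case Number of Instruments for Global Identification in the BLP Model with Normal Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Xie (2026) show numerically that the optimal instruments of a BLP demand model can admit a false root although the conditional moment restriction identifies the parameters. We determine how many instruments are needed to exclude false roots. We consider $d$ parameters, any number of products, and independent normal random coefficients, one of them on price. The standard deviations lie in a compact positive range, and the linear coefficients are unrestricted in the search. The design, meaning the joint distribution of instruments, characteristics, prices and shocks, is fixed and has bounded support. Among designs in which the conditional restriction identifies the model with full rank, the worst-case number is exactly $d+1$ if the instruments may depend on the true parameter. It is exactly $2d+1$ if one set must serve every true parameter in a given box. The upper bounds follow from a known genericity argument. Our contribution is the matching lower bounds, which cover all square-integrable instruments in every such specification. For the two-product, two-parameter model we also construct a design whose concentrated conditional criterion is strictly convex, while every pair of instruments has at least a prescribed number of false roots at every true parameter.

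## 1 Introduction

The demand model of Berry, Levinsohn, and Pakes (1995), or BLP, is usually estimated by interacting the demand shock with finitely many instruments. The order condition asks for as many instruments as parameters, and the optimal instruments of Chamberlain (1987) attain the efficiency bound with exactly that many.

Both statements are local. Domínguez and Lobato (2004) showed that finitely many unconditional moments can have roots that the conditional restriction excludes. Jin and Xie (2026) find such a root in a BLP model with two products and two parameters, by evaluating the optimal-instrument moments numerically. They respond with an estimator that uses the whole conditional restriction. Their example concerns one pair of instruments. It leaves open whether another pair, or one additional instrument, would always solve the problem.

In this paper, we answer this question for models with independent normal random coefficients that include one on price. Let $d$ be the number of parameters. Suppose the instruments may be chosen with knowledge of the design and of $d-k$ coordinates of the true parameter, while the other $k$ coordinates range over a box. The search is over all $d$ parameters, with the linear coefficients unrestricted. If the conditional restriction identifies the model with full rank, then
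$$d+k+1$$
instruments suffice. In every specification there is such a design in which no $d+k$ instruments do. Thus exact identification can be impossible even for a researcher who knows the true parameter, and without that knowledge $2d$ instruments can be too few.

The following example, proved as Theorem 4, shows that the failure can occur when the conditional criterion is almost exactly quadratic.

**Example 1.1.** Let there be two products, with shares
$$s_{jt}=\int\frac{\exp(\alpha_0p_{jt}+\xi_{jt}+\sigma_0p_{jt}e)}{1+\sum_{i=1}^2\exp(\alpha_0p_{it}+\xi_{it}+\sigma_0p_{it}e)}\,\phi(e)\,de .$$
Fix an integer $L$ and a compact rectangle $\Theta$ of values of $(\sigma_0,\alpha_0)$ with $\sigma_0>0$. There is a design with prices in $[1/2,3/2]$, and with i.i.d. uniform shocks that are independent of the instrument, such that:

- At every true value in $\Theta$, the conditional criterion with $\alpha$ concentrated out is strictly convex and within one percent of a multiple of $(\sigma-\sigma_0)^2$.
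- At every true value in $\Theta$, every pair of instruments has at least $L$ false roots.
- Every set of four instruments has a false root at some true value in $\Theta$, whereas some set of five has none.

The difficulty in the lower bounds is that the demand system is given. We can choose only the distribution of prices, characteristics and shocks, and the inverse share function has no closed form. We show that the dependence between prices and shocks supplies enough freedom. In a general specification it controls the values and gradients of the conditional moment at finitely many suitable points. In the model of Example 1.1 it approximates, up to scale, every smooth function of the candidate $\sigma$ and the true parameter that vanishes at $\sigma=\sigma_0$.

**Related literature.** The closest result is Example 1.1 of Jin and Xie (2026). We replace one instrument set by all instrument sets, two parameters by any number, and numerical evaluation by proof. Their example conditions on a product's own price only. Our designs condition on all exogenous variables in the market. Bravo, Escanciano, and Otsu (2011) test whether a given set of unconditional moments preserves identification. Berry and Haile (2014) study identification by the full conditional restriction. Reynaert and Verboven (2014) and Gandhi and Houde (2019) construct BLP instruments with a view to precision and strength.

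The number $2d+1$ is familiar from embedding theory (Sauer, Yorke, and Casdagli, 1991). Sontag (2002) proves that $2d+1$ generic experiments identify an analytic system, and builds a system for which fewer do not. Shalizi (2021) proposes matching $2d+1$ random features. Our upper bound is this argument applied to instruments, and we claim no novelty for it. Sontag's lower bound uses a response map designed for the purpose, so it does not determine what the BLP model requires. We know of no earlier result showing that a BLP model can require more than $d$ instruments however they are chosen.

Our approximation theorem uses duality in the manner of Cybenko (1989). One of its steps expands the inverse around zero heterogeneity, an expansion that Salanié and Wolak (2022) use for estimation.

**Organization.** Section 2 describes the model and defines the instrument count. Section 3 states the results, and Section 4 concludes. Appendix A contains the lemmas and Appendix B proves the theorems.

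**Notations.** $|\cdot|$ is the Euclidean norm, $\phi$ is the standard normal density, and $\Lambda(y)=1/(1+e^{-y})$. A box is a product of compact intervals of positive length.

## 2 Model and Instruments

### 2.1 Model

Market $t$ has $J\ge1$ products. Product $j$ has price $p_{jt}$, characteristics $x_{jt}\in\mathbb R^{d_x}$ with $d_x\ge0$, and mean utility $y_{jt}=\alpha_0p_{jt}+x_{jt}'\beta_0+\xi_{jt}$. Price and the characteristics in a set $\mathcal R\subseteq\{1,\dots,d_x\}$ carry independent centered normal random coefficients. Their standard deviations form $\sigma=(\sigma_p,(\sigma_i)_{i\in\mathcal R})$, of dimension $d_\sigma=1+|\mathcal R|$. Writing $x^{(1)}_{jt}$ for these variables, the shares are
$$s_{jt}=\int\frac{\exp(y_{jt}+x^{(1)\prime}_{jt}b)}{1+\sum_{i}\exp(y_{it}+x^{(1)\prime}_{it}b)}\,dN\big(b;0,\operatorname{diag}(\sigma_0)^2\big).$$

Put $\gamma=(\alpha,\beta')'$, $d_\gamma=1+d_x$, $\theta=(\sigma,\gamma)$ and $d=d_\sigma+d_\gamma$. True values lie in a box $\Theta=\Theta_\sigma\times\Theta_\gamma$ with $\Theta_\sigma\subset(0,\infty)^{d_\sigma}$. Candidates range over $\bar\Theta=\Theta_\sigma\times\mathbb R^{d_\gamma}$, as they do when $\gamma$ is concentrated out in closed form.

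A *design* is a distribution of $(z_{jt},x_{jt},p_{jt},\xi_{jt})_{j\le J}$ with bounded support, such that $x_{jt}$ is a function of $z_{jt}$ and $\mathbb E[\xi_{jt}\mid z_{jt}]=0$. The design is held fixed as $\theta_0$ varies. No supply side is imposed.

By Berry (1994), for each $\sigma$ a unique vector $y(\sigma)$ of mean utilities reproduces the shares. The share Jacobian in $y$ is positive definite, so
$$\Delta_j=y_j(\sigma)-y_j(\sigma_0)$$
is a smooth function of $(\sigma,\theta_0,x_t,p_t,\xi_t)$. Write $\bar\Delta=J^{-1}\sum_j\Delta_j$.

Let $\mathcal H$ be the Hilbert space of square-integrable vectors $h=(h_j(z_{jt}))_{j\le J}$, with inner product $\langle h,\tilde h\rangle=J^{-1}\sum_j\mathbb E[h_j\tilde h_j]$ and norm $\|\cdot\|$. The conditional mean of the shock imputed at $\theta$ is
$$r(\theta,\theta_0)=f(\sigma,\theta_0)-X(\gamma-\gamma_0)\in\mathcal H,\tag{1}$$
where $f_j=\mathbb E[\Delta_j\mid z_{jt}]$ and $X_j=(\mathbb E[p_{jt}\mid z_{jt}],x_{jt}')$.

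### 2.2 Instruments

An *instrument* is any element of $\mathcal H$. A *false root* of $h^1,\dots,h^m$ at $\theta_0$ is a candidate $\theta\in\bar\Theta\setminus\{\theta_0\}$ with
$$\langle h^i,r(\theta,\theta_0)\rangle=0,\qquad i=1,\dots,m .$$
A false root minimizes the population GMM criterion for every weighting matrix.

Fix $0\le k\le d$ and an interior point $\theta^*$ of $\Theta$. Let $\Theta_0$ consist of the points of $\Theta$ that agree with $\theta^*$ in $d-k$ specified coordinates. The *instrument count* of a design is the smallest $m$ for which some $m$ instruments have no false root at any $\theta_0\in\Theta_0$. These instruments may depend on the design and on $\Theta_0$. When $k=0$, the infeasible optimal instruments are among the permitted choices.

**Tilted designs.** Our lower bounds use a narrow class of designs. Let $\mathbb E_0$ denote expectation when all coordinates of $(\eta,\xi)\in\mathbb R^{2J}$ are independent, with $\eta_j\sim U[-1/2,1/2]$ and $\xi_j\sim U[-1,1]$. A *tilt* is a continuous function $\kappa(\eta,\xi)$ on this support that is invariant to relabeling the products and satisfies
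$$\mathbb E_0[\kappa\mid\eta]=\mathbb E_0[\kappa\mid\xi]=0 .$$
Tilts form a linear space. In a *tilted design*, $z_{jt}=z_t$ is a scalar,
$$x_{jt}=x(z_t),\qquad p_{jt}=\pi(z_t)+\eta_{jt},\qquad \pi>1/2,$$
and given $z_t=z$ the pair $(\eta_t,\xi_t)$ has density $1+\kappa_z$ relative to the independent law, for a tilt with $|\kappa_z|<1$.

Prices are then positive, and the shocks are i.i.d. across products and independent of $z_t$. The tilts affect only the dependence between prices and shocks. The residual $r$ is the same for all products, with
$$f(\sigma,\theta_0)(z)=\mathbb E_0[(1+\kappa_z)\bar\Delta],\qquad X(z)=(\pi(z),x(z)').\tag{2}$$

## 3 Identification Theory

### 3.1 General Theory

**Condition 3.1.** For every $\theta_0\in\Theta_0$:

1. (Identification) $r(\theta,\theta_0)\ne0$ for all $\theta\in\bar\Theta\setminus\{\theta_0\}$.
2. (Rank) The $d$ partial derivatives of $r(\cdot,\theta_0)$ at $\theta_0$ are linearly independent in $\mathcal H$.

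**Remark 1.** Part 1 is the identification assumption of Jin and Xie (2026), imposed on $\bar\Theta$. Part 2 is the nonsingularity of their matrix $M$.

**Theorem 1 (Upper bound).** *Suppose a design satisfies Condition 3.1, and let $b_1,b_2,\dots$ have dense span in $\mathcal H$. For all large $K$ and Lebesgue-almost every $(d+k+1)\times K$ matrix $B$, the instruments $B(b_1,\dots,b_K)'$ have no false root at any $\theta_0\in\Theta_0$.*

**Theorem 2 (Lower bound).** *Fix any $J$, $d_x$, $\mathcal R$, $\Theta$ and $\Theta_0$ as in Section 2, and any $\varepsilon,c\in(0,1)$. There is a tilted design with $|\kappa_z|\le\varepsilon$ that satisfies Condition 3.1 and has the following properties.*

1. *Every set of $m\le d+k$ instruments has a false root at some $\theta_0\in\Theta_0$.*
2. *If the orthogonal projection $P_h$ on the span of these instruments satisfies $\|P_hX\zeta\|\ge c\|X\zeta\|$ for all $\zeta\in\mathbb R^{d_\gamma}$, the false root can be taken in the compact box $\Theta$.*

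*Consequently, the largest instrument count among designs satisfying Condition 3.1 is exactly $d+k+1$.*

**Remark 2.** The cases $k=0$ and $k=d$ give $d+1$ and $2d+1$. Part 1 allows unrestricted linear coefficients. Part 2 shows that this freedom is needed only for instruments that are nearly irrelevant for some combination of the linear regressors. Its hypothesis holds whenever the instruments include $x_{jt}$ and $\mathbb E[p_{jt}\mid z_t]$.

**Remark 3.** In the proof, $z_t$ takes $d+k+1$ values, so $r$ is a vector in $\mathbb R^{d+k+1}$. We arrange that $r$ never vanishes for $\theta\ne\theta_0$, yet meets every line through the origin. Any $d+k$ instruments annihilate one of these lines. The design is obtained by perturbing an unidentified one, so its conditional criterion can be very small at false parameter values. The next subsection shows, for $d=2$, that the counts do not depend on this feature.

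### 3.2 Theory for the Two-Parameter Model

We now take $J=2$, $d_x=0$, $\pi\equiv1$ and $\Theta_0=\Theta$. This is the demand system used in the simulations of Jin and Xie (2026). Let $\Omega=\Theta_\sigma\times\Theta$, with coordinates $(\sigma,\sigma_0,\alpha_0)$.

**Theorem 3 (Approximation).** *In this model, let $\Phi\in C^2(\Omega)$ vanish on $\{\sigma=\sigma_0\}$. For every $\varepsilon>0$ there is a tilt $\kappa$ with $\|\mathbb E_0[\kappa\bar\Delta]-\Phi\|_{C^2(\Omega)}<\varepsilon$.*

**Theorem 4 (False roots under a convex criterion).** *In this model, fix $\varepsilon\in(0,1)$, an integer $L\ge1$, and any finite list of square-integrable instruments on $[0,1]$. There are a constant $c>0$ and a tilted design, with $z_t\sim U[0,1]$ and $|\kappa_z|\le\varepsilon$, such that:*

1. *Condition 3.1 holds, and $Q(\sigma,\theta_0)=\min_{\alpha\in\mathbb R}\|r(\theta,\theta_0)\|^2$ satisfies $|\partial_\sigma^2Q-2c|\le2c\varepsilon$ on $\Omega$.*
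2. *Every pair of instruments has at least $L$ false roots at every $\theta_0\in\Theta$.*
3. *At every $\theta_0\in\Theta$, the optimal instruments combined with the entire given list have at least $L$ false roots.*
4. *Every set of four instruments has a false root at some $\theta_0\in\Theta$.*

**Remark 4.** In this design the conditional means are polynomials in $z$ and the conditional variance is constant, so the first stage is as smooth as one could ask. The distributions of $(z_t,p_t)$ and $(z_t,\xi_t)$ do not depend on the list in Part 3. The list may therefore be constructed with full knowledge of both. This does not conflict with Theorem 1, where $K$ depends on the whole design.

**Remark 5.** Theorem 4 controls the shape of $Q$ but not its scale $c$, which may be very small. All our results concern population moments. They do not say how often false roots occur in applications, or how precise GMM is with the instruments of Theorem 1.

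## 4 Conclusion

With independent normal random coefficients, one of them on price, and unrestricted linear coefficients, the worst-case number of instruments for global identification in the BLP model is $d+k+1$. Here $k$ is the number of coordinates of the true parameter to which the instruments are not tailored. The gap found by Jin and Xie (2026) therefore cannot always be closed by choosing $d$ instruments more carefully. Any guarantee for $2d$ or fewer instruments over a box of true values must restrict the design or the search beyond what we assume. Whether equilibrium pricing is such a restriction remains open.

## Appendix A: Lemmas

Define the one-product share function and its inversion by
$$F_v(y)=\int\Lambda(y+\sqrt v\,e)\phi(e)\,de,\qquad Y(v,v_0,u)=F_v^{-1}(F_{v_0}(u)).$$
As a Gaussian convolution of a bounded function, $F_v(y)$ is real analytic in $(v,y)$ for $v>0$. It is smooth up to $v=0$, because $\partial_vF=\frac12\partial_y^2F$ and $\Lambda$ has bounded derivatives. Since $\partial_yF>0$, the function $Y$ is analytic for $v,v_0>0$ and smooth for $v,v_0\ge0$.

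Here and below we apply the implicit function theorem at boundary points. This is permitted because a function that is smooth up to the boundary of a half-space extends smoothly across it (Seeley, 1964).

**Lemma 1 (Generic avoidance).** *Let $\Phi(w,c)=\Phi_0(w)+\Phi_1(w)c\in\mathbb R^m$, where $c\in\mathbb R^l$ and $\Phi_0,\Phi_1$ are $C^1$ on an open subset of $\mathbb R^n$ with $n<m$. For almost every $c$, there is no $w$ with $\operatorname{rank}\Phi_1(w)=m$ and $\Phi(w,c)=0$.*

*Proof.* Such pairs $(w,c)$ form a $C^1$ manifold of dimension $n+l-m<l$. Its projection to $\mathbb R^l$ is null. ∎

**Lemma 2 (Functions orthogonal to tilts).** *Let $H(\eta,\xi)$ be continuous and invariant to relabeling the products. If $\mathbb E_0[\kappa H]=0$ for every tilt, then on the support $H$ is the sum of a function of $\eta$ and a function of $\xi$.*

*Proof.* The function $\kappa=H-\mathbb E_0[H\mid\eta]-\mathbb E_0[H\mid\xi]+\mathbb E_0H$ is a tilt, and $\mathbb E_0\kappa^2=\mathbb E_0[\kappa H]=0$. ∎

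**Lemma 3 (Small-share expansion).** *For $v,v_0>0$, as $u\to-\infty$,*
$$\begin{aligned}Y-u={}&\tfrac12(v_0-v)+e^{u}\big(e^{v+v_0/2}-e^{3v_0/2}\big)\\&+e^{2u}\big(-e^{3v+v_0}+\tfrac32e^{2v+v_0}-e^{v+2v_0}+e^{4v_0}-\tfrac12e^{3v_0}\big)+O(e^{3u}).\end{aligned}\tag{3}$$
*The expansion may be differentiated termwise in $v$, $v_0$ and $u$.*

*Proof.* Write $F_v(y)=S(v,e^{y+v/2})$, where $S(v,w)=\mathbb E[wV/(1+wV)]$ and $\log V\sim N(-v/2,v)$. The function $S$ is smooth on $\{v>0,\ w\ge0\}$ by dominated convergence, and
$$S(v,w)=w-e^vw^2+e^{3v}w^3+O(w^4).$$
By the implicit function theorem, the solution $w$ of $S(v,w)=S(v_0,w_0)$ is smooth in $(v,v_0,w_0)$ up to $w_0=0$. So is $\log(w/w_0)$, since $w=0$ and $\partial w/\partial w_0=1$ there.

Inverting $s=S(v,w)$ gives
$$\log w=\log s+e^vs+(\tfrac32e^{2v}-e^{3v})s^2+O(s^3).$$
Subtract the same identity for $(v_0,w_0)$ and insert $s=w_0-e^{v_0}w_0^2+O(w_0^3)$. With $w=e^{Y+v/2}$ and $w_0=e^{u+v_0/2}$, this is (3). The remainder is $w_0^3$ times a smooth function, which justifies the differentiation. ∎

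In a tilted design, fix a value of $z$ at which all entries of $x=x(z)$ are nonzero. The parameters enter $\bar\Delta$ only through the *indices* $\iota=(a,\tau,a_0,\tau_0,\alpha_0,b_0)$, where
$$a=\sigma_p^2,\qquad\tau=\sum_{i\in\mathcal R}\sigma_i^2x_i^2,\qquad b_0=x'\beta_0,$$
and $a_0,\tau_0$ are defined likewise from $\sigma_0$. If $\mathcal R$ is empty, $\tau$ and $\tau_0$ are zero and are dropped from the list. Write $\mathcal L_\kappa(\iota)=\mathbb E_0[\kappa\bar\Delta]$.

**Lemma 4 (Interpolation).**

1. *Consider finitely many index points that differ only in $a$, with distinct values $a_\nu\in(a_0+\delta,a_0+2\delta)$, where $0<\delta<a_0/4$. The values and gradients of $\mathcal L_\kappa$ at these points can be prescribed arbitrarily by the choice of a tilt $\kappa$.*
2. *If $(a,\tau)\ne(a_0,\tau_0)$, some tilt has $\mathcal L_\kappa(\iota)\ne0$. If $(a,\tau)=(a_0,\tau_0)$ and $(\dot a,\dot\tau)\ne0$, some tilt has $(\dot a\,\partial_a+\dot\tau\,\partial_\tau)\mathcal L_\kappa(\iota)\ne0$.*

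*Proof.* Let $H$ be a linear combination of values and first index derivatives of $\bar\Delta$ at the points in question. Suppose $H$ is orthogonal to all tilts. By Lemma 2 it is additive in prices and shocks.

Restrict $H$ to markets in which all products have the same price $p$ and the same shock $\xi$. The inside goods then aggregate to one product, so
$$\bar\Delta=Y(v,v_0,u)-u,\qquad v=ap^2+\tau,\quad v_0=a_0p^2+\tau_0,\quad u=\alpha_0p+b_0+\xi+\log J .$$
The restriction of $H$ is analytic on $\{p>0,\ \xi\in\mathbb R\}$ and additive on an open rectangle. It is therefore additive everywhere. Hence the coefficients of $e^{l\xi}$, $l=1,2$, in its expansion by (3) do not depend on $p$.

Each such coefficient has the form $\sum_\rho P_\rho(p)\exp(\rho p^2+l\alpha_0p)$, with polynomials $P_\rho$ and finitely many distinct rates $\rho>0$. If some $P_\rho$ were nonzero, the sum would be unbounded as $p\to\infty$. Thus every $P_\rho$ vanishes.

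*Part 2.* Up to a positive factor, the coefficient of $e^\xi$ is $e^v-e^{v_0}$ in the first case and $\dot ap^2+\dot\tau$ in the second. Neither vanishes identically in $p$, so $H$ cannot be orthogonal to all tilts.

*Part 1.* The map from tilts to values and gradients is linear. If it is not onto, some $H$ with coefficients not all zero is orthogonal to all tilts. On the restricted markets,
$$H=\sum_\nu\big(c_\nu+A_\nu\partial_v+B_\nu\partial_{v_0}+C_\nu\partial_u\big)(Y-u)\big|_{a=a_\nu},$$
where
$$A_\nu=c_{\nu,a}p^2+c_{\nu,\tau},\qquad B_\nu=c_{\nu,a_0}p^2+c_{\nu,\tau_0},\qquad C_\nu=c_{\nu,\alpha_0}p+c_{\nu,b_0}.$$

For $l=1$ the rates are $3a_0/2$ and the numbers $a_\nu+a_0/2$, all distinct. For $l=2$ they are also distinct, because for any $\nu,\nu',\nu''$,
$$3a_0<a_\nu+2a_0<2a_{\nu'}+a_0<4a_0<3a_{\nu''}+a_0 .$$
The four exponentials in (3) that contain $v$ therefore give, for each $\nu$ and all $p>0$,
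$$\begin{aligned}c_\nu+A_\nu+\tfrac12B_\nu+C_\nu&=0,& c_\nu+3A_\nu+B_\nu+2C_\nu&=0,\\ c_\nu+2A_\nu+B_\nu+2C_\nu&=0,& c_\nu+A_\nu+2B_\nu+2C_\nu&=0 .\end{aligned}$$
The second and third equations give $A_\nu=0$. The third and fourth then give $B_\nu=0$. Finally $c_\nu+C_\nu=c_\nu+2C_\nu=0$. All coefficients of $H$ vanish, a contradiction. ∎

## Appendix B: Proofs of Main Theorems

Throughout, $\omega=(\sigma,\theta_0)$ ranges over $\Omega=\Theta_\sigma\times\Theta_0$, viewed as a box of dimension $d_\sigma+k$.

### Proof of Theorem 1

Write $f(\omega)=A(\omega)(\sigma-\sigma_0)$, where $A(\omega)$ is the average of $\partial_\sigma f$ along the segment from $\sigma_0$ to $\sigma$. Let $P$ be the projection orthogonal to the columns of $X$. The pairs $(\omega,e)$ with $|e|=1$ and $\sigma-\sigma_0\in\mathbb Re$ form a compact set. On this set $PA(\omega)e\neq0$, by Part 1 of Condition 3.1 when $\sigma\ne\sigma_0$ and by Part 2 otherwise. Thus $\|r\|\ge\|Pf\|\ge c_1|\sigma-\sigma_0|$ for some $c_1>0$. Since $X$ has full rank and $A$ is bounded, (1) then gives $\|r\|\ge c_2|\theta-\theta_0|$ on $\bar\Theta\times\Theta_0$ for some $c_2>0$.

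We have $r=[A(\omega),-X](\theta-\theta_0)$, and the columns of this operator range over a compact subset of $\mathcal H$. The projections on the span of $b_1,\dots,b_K$ converge to the identity uniformly on compact sets. For large $K$, the vector $g=(\langle b_i,r\rangle)_{i\le K}$ is therefore nonzero whenever $\theta\neq\theta_0$. At such points $B\mapsto Bg$ maps onto $\mathbb R^{d+k+1}$. The pair $(\theta,\theta_0)$ has $d+k$ coordinates, so Lemma 1 completes the proof. ∎

### Proof of Theorem 2

Use variances in place of standard deviations as coordinates. Put $n=d_\sigma+k$ and $N=d+k+1=n+1+d_\gamma$. Let $z_t$ be uniform on $N$ distinct positive numbers $z_1,\dots,z_N$ close to one, called cells, and set
$$x(z)=(1,z,\dots,z^{d_x-1})',\qquad\pi(z)=z^{d_x}.$$
By (2), $f$ and $r$ are vectors in $\mathbb R^N$, and $X$ is an $N\times d_\gamma$ matrix.

We repeatedly use a consequence of Descartes' rule of signs: a square matrix whose columns are distinct powers of distinct positive numbers is nonsingular. In particular, the last $d_\gamma$ rows $X_{(2)}$ of $X$ form a nonsingular matrix. With $X_{(1)}$ denoting the other rows, put
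$$W=[\,I_{n+1},\,-X_{(1)}X_{(2)}^{-1}\,],\qquad\text{so that}\qquad\ker W=\operatorname{range}X .$$
The tilts are built in Steps 1, 2 and 4. Each of the three increments is taken smaller than $\varepsilon/3$.

**Step 1: placing $n+1$ zeros.** For $\nu=1,\dots,n+1$, let $\omega^\nu$ have true value $\theta^*$, candidate price variance $a_\nu$ as in Lemma 4(1), and all other candidate variances equal to the true ones. Let $\varphi_\nu=\mathbb E_0\bar\Delta(\omega^\nu)$, evaluated at $z=1$. As $\delta\to0$ we have $\varphi_\nu\to0$. Fix $\delta$ so that each $\omega^\nu$ is interior to $\Omega$ and each $\gamma^*+\zeta^\nu$ is interior to $\Theta_\gamma$, where $\zeta^\nu=(\varphi_\nu,0,\dots,0)'$.

By Lemma 4(1) at $z=1$, there are $n+1$ tilts whose values $\mathcal L_\kappa$ at these points form a nonsingular matrix. For $z$ near one this matrix has a bounded inverse, and the differences $\pi(z)\varphi_\nu-\mathbb E_0\bar\Delta(\omega^\nu)$ are near zero. If the cells are close enough to one, small tilts therefore achieve $f_g(\omega^\nu)=\pi(z_g)\varphi_\nu$ for all cells $g$ and all $\nu$. That is,
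$$f(\omega^\nu)=X\zeta^\nu,\qquad Wf(\omega^\nu)=0 .\tag{4}$$
The cells are fixed from now on.

**Step 2: choosing the tangent hyperplanes.** Partition the $n$ coordinates of $\omega$ into blocks according to the index they enter. If block $l$ has $n_l$ coordinates, let $M_l$ be the $N\times n_l$ matrix whose row $g$ is the gradient of that index in cell $g$. Its columns are distinct powers of the $z_g$, so any $n_l$ of its rows are independent. By the chain rule,
$$Df(\omega^\nu)=[\,D^\nu_1M_1,\ D^\nu_2M_2,\ \dots\,],$$
where the diagonal matrix $D_l^\nu$ lists the derivatives of the $f_g$ with respect to index $l$. By Lemma 4(1), small additional tilts move all these diagonal entries over an open set while preserving (4).

Put $L_\nu=W\,Df(\omega^\nu)$, and define $\lambda_\nu\in\mathbb R^{n+1}$ by $\lambda_\nu'u=\det[L_\nu,u]$. Then $\det[\lambda_1,\dots,\lambda_{n+1}]$ is a polynomial in the diagonal entries.

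This polynomial is not identically zero. To see this, for each $\nu$ partition $\{1,\dots,n+1\}\setminus\{\nu\}$ into sets of sizes $n_l$, and let the diagonal of $D^\nu_l$ be the indicator of the $l$-th set. The range of $L_\nu$ is then the hyperplane $\{u_\nu=0\}$, so $\lambda_\nu$ is a nonzero multiple of the $\nu$-th coordinate vector.

We can thus choose the tilts so that the $\lambda_\nu$ form a basis. For every unit vector $u\in\mathbb R^{n+1}$, some matrix $[L_\nu,-u]$ is then nonsingular. By compactness of the sphere, there is a constant $C$ such that for every $u$ one of these matrices has an inverse of operator norm at most $C$.

**Step 3: nearby maps meet every line.** Choose $\rho>0$ so small that the closed $\rho$-balls around the $\omega^\nu$ lie in $\Omega\cap\{\sigma\ne\sigma_0\}$, and
$$|Wf(\omega^\nu+v)-L_\nu v|\le\rho/(2C)\qquad\text{for }|v|\le\rho .$$
Let $\tilde f$ be continuous with $\sup_\Omega|\tilde f-f|\le\rho/(2C\|W\|_{op})$. Given a unit vector $u$, take $\nu$ as in Step 2. The continuous map
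$$(v,s)\mapsto-[L_\nu,-u]^{-1}\big(W\tilde f(\omega^\nu+v)-L_\nu v\big)$$
sends the closed $\rho$-ball of $\mathbb R^{n+1}$ into itself. By Brouwer's theorem it has a fixed point, at which
$$W\tilde f(\omega^\nu+v)=su,\qquad|v|\le\rho,\quad|s|\le\rho .\tag{5}$$

**Step 4: restoring identification.** Fix a cell $g$ and put $\delta_g(\omega)=(a-a_0,\tau-\tau_0)'$. Write $\bar\Delta=\delta_g(\omega)'\Gamma_g(\omega)$, where $\Gamma_g$ is the average gradient of $\bar\Delta$ in $(a,\tau)$ along the segment from $(a_0,\tau_0)$ to $(a,\tau)$. The pairs $(\omega,e)$ with $|e|=1$ and $\delta_g(\omega)\in\mathbb Re$ form a compact set. At each pair, Lemma 4(2) supplies a tilt with $\mathbb E_0[\kappa\,e'\Gamma_g(\omega)]\ne0$. By continuity, finitely many tilts $\kappa_{gi}$ suffice for all pairs. Add $\sum_ic_{gi}\kappa_{gi}$ to the tilt of cell $g$, and call the resulting map $\tilde f$.

Since $X$ has full rank, Condition 3.1 can fail only if one of the systems
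$$\tilde f(\sigma_0^2+w,\theta_0)=X\zeta,\qquad\partial_{\sigma^2}\tilde f(\sigma_0^2,\theta_0)\,w=X\zeta\tag{6}$$
has a solution $(\theta_0,w,\zeta)$ with $w\ne0$ and with the argument of $\tilde f$ in $\Omega$. Each system has $N$ equations and $k+d_\sigma+d_\gamma=N-1$ unknowns. Let
$$S(w)=\Big\{g:\ w_p=0\ \text{ and }\ \sum_{i\in\mathcal R}w_ix_i(z_g)^2=0\Big\}.$$
For $g\notin S(w)$, equation $g$ of either system has a nonzero derivative in some $c_{gi}$, and that coefficient enters no other equation.

Consider each possible value $S$ of $S(w)$ separately. If $S$ is empty, Lemma 1 excludes solutions for almost every $(c_{gi})$. Suppose $S$ is nonempty. Then $w\ne0$ forces $|S|<|\mathcal R|$, and the $|S|+1$ linear restrictions on $w$ are independent, both by the fact about powers. The unknowns lie in an affine space of dimension $N-2-|S|$, and Lemma 1 applies to the $N-|S|$ equations outside $S$.

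Hence Condition 3.1 holds for almost every $(c_{gi})$. Choose such coefficients small enough for Step 3. This completes the design.

**Step 5: conclusion.** Any $m\le N-1$ instruments act on $r\in\mathbb R^N$ as $m$ linear functionals. They annihilate some $\chi\ne0$.

If $\chi=X\zeta$ for some $\zeta$, then $(\sigma_0,\gamma_0+\zeta)$ is a false root at every $\theta_0$. Otherwise scale $\chi$ so that $u=W\chi$ is a unit vector. By (5), at $\omega=\omega^\nu+v$ we have $\tilde f(\omega)-s\chi=X\zeta$ for some $\zeta$. The candidate $\theta=(\sigma,\gamma_0+\zeta)$ has $r(\theta,\theta_0)=s\chi$ and $\sigma\ne\sigma_0$. It is a false root, which proves Part 1.

For Part 2, $P_h\chi=0$ gives
$$|\langle\chi,X\zeta\rangle|=|\langle\chi,(I-P_h)X\zeta\rangle|\le\sqrt{1-c^2}\,\|\chi\|\,\|X\zeta\|\qquad\text{for all }\zeta.$$
So the Euclidean distance from $\chi$ to $\operatorname{range}X$ is at least $c|\chi|$, and the first case above cannot occur. This distance is at most $|W\chi|=1$, because $\chi-(W\chi,0)\in\ker W$. Thus $|\chi|\le1/c$. By (4) and (5),
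$$X(\zeta-\zeta^\nu)=\tilde f(\omega)-f(\omega^\nu)-s\chi=O(\rho/c),$$
with a constant fixed before Step 3. Also $\gamma_0-\gamma^*=O(\rho)$. If $\rho$ is chosen small enough in Step 3, then $\gamma_0+\zeta\in\Theta_\gamma$.

The final assertion of the theorem follows from Part 1 and Theorem 1. ∎

### Proof of Theorem 3

Use the coordinates $(a,a_0,\alpha_0)$, with $a=\sigma^2$ and $a_0=\sigma_0^2$. Let $\ell_0$ be a continuous linear functional on $C^2(\Omega)$ that annihilates every $\mathbb E_0[\kappa\bar\Delta]$. Define
$$\ell(\Phi)=\ell_0(\Phi-\Phi^\circ),\qquad\Phi^\circ(a,a_0,\alpha_0)=\Phi(a_0,a_0,\alpha_0).$$
Then $\ell$ agrees with $\ell_0$ on functions that vanish at $a=a_0$, and it annihilates functions that do not depend on $a$. By the Hahn–Banach theorem, it suffices to prove $\ell=0$.

The function $H(p_1,p_2,\xi_1,\xi_2)=\ell(\bar\Delta)$ is orthogonal to all tilts. By Lemma 2, $\partial_{p_1}\partial_{\xi_2}H=0$ on the support of prices and shocks.

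**Step 1: analytic continuation.** The shares are Gaussian integrals over $e$ of
$$\frac{\exp(y_j+m_je)}{1+\exp(y_1+m_1e)+\exp(y_2+m_2e)},\qquad m_j=\sigma p_j .$$
Fix real $y$ and $m_1>m_2>0$, and let $(y,m)$ vary in a small complex neighborhood. For $|e|$ beyond some fixed level, one term of the denominator has modulus at least twice the sum of the other two moduli. For the remaining $e$, all three terms have arguments in $(-\pi/3,\pi/3)$ if the neighborhood is small enough. In both cases the integrand is holomorphic and bounded by two. The shares are therefore analytic, and so is their inverse.

Since $\Omega$ is compact, $H$ is analytic on the connected set $\{p_1>p_2>0\}\times\mathbb R^2$. This set meets the interior of the support, so $\partial_{p_1}\partial_{\xi_2}H=0$ on all of it.

**Step 2: sending one share to zero.** Write $p=p_2$, $\xi=\xi_2$, $u=\alpha_0p+\xi$ and $\bar F=1-F$. With $w=e^{y_1}$, the shares have the form $s_1=wS_1(w,y_2,a)$ and $s_2=S_2(w,y_2,a)$. By dominated convergence, $S_1$ and $S_2$ are smooth up to $w=0$. Completing the square gives
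$$S_1(0,y_2,a)=e^{ap_1^2/2}\bar F_{ap^2}(y_2+ap_1p),\qquad S_2(0,y_2,a)=F_{ap^2}(y_2).$$
With $w_0=e^{\alpha_0p_1+\xi_1}$, the pair $(\Delta_1,y_2)$ solves
$$e^{\Delta_1}S_1(w_0e^{\Delta_1},y_2,a)=S_1(w_0,u,a_0),\qquad S_2(w_0e^{\Delta_1},y_2,a)=S_2(w_0,u,a_0).$$
At $w_0=0$ the Jacobian in $(\Delta_1,y_2)$ is triangular and nonsingular. The implicit function theorem and uniqueness of the inverse show that the solution is smooth up to $w_0=0$. Put $Y=Y(ap^2,a_0p^2,u)$. As $\xi_1\to-\infty$, we obtain in $C^2(\Omega)$
$$\Delta_2\to Y-u,\qquad\Delta_1\to\tfrac12(a_0-a)p_1^2+\log\bar F_{a_0p^2}(u+a_0p_1p)-\log\bar F_{ap^2}(Y+ap_1p).$$

The mixed differences of $H$ in $(p_1,\xi)$ vanish, and this property passes to the limit. The term $Y-u$ is free of $p_1$. In the limit of $\Delta_1$, the first term is free of $\xi$, and $\ell$ annihilates the second. Only the last term remains. Set $\lambda=p_1p$ and
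$$\Psi(v,v_0,u,s)=\partial_s\partial_u\log\bar F_v\big(Y(v,v_0,u)+s\big),$$
which is smooth for $v,v_0\ge0$. We have shown that
$$\ell\big(a\,\Psi(ap^2,a_0p^2,\xi+\alpha_0p,a\lambda)\big)=0\qquad\text{for }\xi\in\mathbb R,\quad 0<p<\sqrt\lambda .\tag{7}$$

**Step 3: setting up an induction.** Let $\mathcal P_n$ be the span of the monomials $a_0^i\alpha_0^{n-2i}$, $0\le i\le n/2$, with any norm. We prove by induction on $n\ge0$ that
$$\ell(\varphi(a)T)=0\qquad\text{for all }T\in\mathcal P_n\text{ and all }C^2\text{ functions }\varphi.\tag{8}$$
Polynomials are dense in $C^2(\Omega)$, so (8) for all $n$ gives $\ell=0$.

Assume (8) in degrees below $n$, and take the Taylor coefficient of $p^n$ at $p=0$ in (7). Every term in which the first argument of $\Psi$ is differentiated is a smooth function of $a$ times a monomial from a lower $\mathcal P_{n'}$. These terms are annihilated by $\ell$, so we may set that argument to zero.

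Define $R(v_0,u)=1/F_{v_0}(u)-1=e^{-Y(0,v_0,u)}$. Then
$$\Psi(0,v_0,u,s)=-\partial_u\,(1+Re^{-s})^{-1}.$$
Let $T_j(\xi)\in\mathcal P_n$ be the coefficient of $p^n$ in $\partial_\xi\big[R(a_0p^2,\xi+\alpha_0p)^j\big]$. Leibniz's rule gives $\|T_j(\xi)\|\le C(\xi)^j$. Since $a\ge a_{\min}>0$, the geometric series and its derivatives converge uniformly for large $\lambda$. For each $\xi$ and all large $\lambda$, therefore,
$$\sum_{j\ge1}(-1)^j\,\ell\big(ae^{-ja\lambda}T_j(\xi)\big)=0 .\tag{9}$$

**Step 4: the polynomials $T_1(\xi)$ span $\mathcal P_n$.** With $R_i(u)=\partial_v^iR(v,u)|_{v=0}$,
$$T_1(\xi)=\sum_{i\le n/2}\frac{a_0^i\alpha_0^{n-2i}}{i!\,(n-2i)!}\,R_i^{(n+1-2i)}(\xi).$$
We must show that the functions $R_i^{(n+1-2i)}$ are linearly independent.

We have $R_0=e^{-u}$. Because $\partial_v^iF_v|_{v=0}=2^{-i}\Lambda^{(2i)}$, each $R_i$ is a rational function of $e^u$ that is finite for real $u$ and tends to zero as $u\to+\infty$. As $u\to-\infty$, the expansion of $\Lambda$ in powers of $e^u$ gives, coefficient by coefficient in $v$,
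$$F_v(u)=e^{u+v/2}-e^{2u+2v}+O(e^{3u}),\qquad R(v,u)=e^{-u-v/2}+e^v-1+O(e^u).$$
For $i\ge1$ it follows that $R_i=(-\tfrac12)^ie^{-u}+B_i$, where $B_i$ is bounded with limit one at $-\infty$ and zero at $+\infty$. As $B_i$ is rational in $e^u$, its derivatives tend to zero at both ends.

Suppose $\sum_{i\le I}c_iR_i^{(n+1-2i)}=0$ with $c_I\ne0$. Clearly $I\ge1$. The multiples of $e^{-u}$ must cancel, since the other terms are bounded. The bounded function
$$B=\sum_{1\le i\le I}c_iB_i^{(2I-2i)}$$
then satisfies $B^{(n+1-2I)}=0$. It is a bounded polynomial, hence a constant. But its limits at $-\infty$ and $+\infty$ are $c_I$ and zero, a contradiction.

**Step 5: isolating the first term.** Choose finitely many values of $\xi$ for which the $T_1(\xi)$ form a basis of $\mathcal P_n$. Put
$$\varrho(\lambda)=\sup_{T\in\mathcal P_n,\ \|T\|\le1}\big|\ell(ae^{-a\lambda}T)\big|.$$
By (9), there is a constant $C$ such that $\varrho(\lambda)\le\sum_{j\ge2}C^j\varrho(j\lambda)$ for all large $\lambda$. Let $b=a_{\min}/2$. By continuity of $\ell$, the number $A=\sup_{\lambda\ge\lambda_0}e^{b\lambda}\varrho(\lambda)$ is finite. For $\lambda_0$ large,
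$$A\le A\sum_{j\ge2}C^je^{-(j-1)b\lambda_0}\le A/2,$$
so $A=0$.

For each $T\in\mathcal P_n$, the entire function $\lambda\mapsto\ell(ae^{-a\lambda}T)$ thus vanishes identically. Its derivatives at zero give $\ell(a^{i+1}T)=0$ for all $i\ge0$. Approximating $\varphi(a)/a$ by polynomials in $C^2$ proves (8). ∎

### Proof of Theorem 4

**Step 1: the target.** Let $e_1,\dots,e_4$ be the coordinate vectors of $\mathbb R^4$, and let $E_\nu$ be the identity matrix with column $\nu$ deleted. We construct a smooth map $U$ from $\Omega$ to the unit sphere of $\mathbb R^4$ with two properties.

- Take $L+1$ disjoint intervals in the lower half of $\Theta_\sigma$, and eight values of $\sigma$ in each. At these eight values, $U$ equals $\pm e_1,\dots,\pm e_4$ in turn, for all $\theta_0$.
- Take four disjoint balls $\{\omega^\nu+\rho v:|v|\le3\}$ in $\Omega$ on which $\sigma\ne\sigma_0$ and $\sigma$ exceeds the midpoint of $\Theta_\sigma$. On ball $\nu$, $U=(e_\nu+E_\nu v)/|e_\nu+E_\nu v|$.

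These prescriptions are made on disjoint compact sets, and all prescribed values avoid $-(1,1,1,1)'/2$. Stereographic projection from that point, followed by smooth cutoffs in $\mathbb R^3$, extends them to $\Omega$.

**Step 2: the design.** By Theorem 3 there are tilts $\kappa_1,\dots,\kappa_4$ for which $G=(\mathbb E_0[\kappa_i\bar\Delta])_{i\le4}$ is as close as we wish to $(\sigma-\sigma_0)U$ in $C^2$. Since $G$ vanishes at $\sigma=\sigma_0$, we can write $G=(\sigma-\sigma_0)\tilde U$, with $\tilde U$ continuous and uniformly close to $U$. Take the approximation close enough that:

- $|\tilde U-U|<1/2$ and $\big|\partial_\sigma^2|G|^2-2\big|\le2\varepsilon$ on $\Omega$;
- on ball $\nu$, $\tilde U_\nu>0$, and $q_\nu(v)=E_\nu'\tilde U/\tilde U_\nu$ satisfies $|q_\nu(v)-v|\le1$.

Choose orthonormal polynomials $\psi_1,\dots,\psi_4$ on $[0,1]$ that are orthogonal to the constant and to $h_1+h_2$ for every $h$ in the given list. This is possible because only finitely many linear restrictions are imposed. Set $\kappa_z=\sqrt c\sum_i\psi_i(z)\kappa_i$, with $c>0$ so small that $|\kappa_z|\le\varepsilon$. By (1) and (2),
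$$r(\theta,\theta_0)(z)=\big[\mathbb E_0\bar\Delta-(\alpha-\alpha_0)\big]+\sqrt c\sum_{i=1}^4\psi_i(z)G_i(\omega).\tag{10}$$
Hence $Q=c|G|^2$. Together with $\tilde U\ne0$, this proves Part 1.

**Step 3: false roots.** By (10), $m$ instruments impose $m$ homogeneous linear equations on the bracket and on $G$. If the bracket enters none of them, then $(\sigma_0,\alpha)$ is a root for every $\alpha$. Otherwise, after row operations, one equation determines $\alpha$ and the other $m-1$ restrict $G$ alone.

For $m=2$, the remaining equation is $b'G=0$. If $b=0$, every $\sigma$ gives a root. If not, scale $b$ to unit length, so that some $|b_i|\ge1/2$. Then $b'\tilde U$ has opposite signs where $U=e_i$ and where $U=-e_i$. For every $\theta_0$, it has a zero in each of the $L+1$ intervals. At most one of these zeros is $\sigma_0$. This proves Part 2.

The conditional covariance of $\xi_t$ is a constant multiple of the identity, so the optimal instruments are proportional to $\partial_\theta r(\theta_0,\theta_0)$. They include a nonzero constant. At each of their roots the bracket in (10) therefore vanishes, and $r$ is orthogonal to the entire list. Part 3 now follows from Part 2.

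For $m=4$, the three remaining equations annihilate some $u\ne0$ in $\mathbb R^4$. Scale $u$ so that $u_\nu=\max_i|u_i|=1$ for some $\nu$. The map $v\mapsto v-q_\nu(v)+E_\nu'u$ sends $\{|v|\le3\}$ into itself, because $1+\sqrt3<3$. At a Brouwer fixed point, $q_\nu(v)=E_\nu'u$, so $G$ is a multiple of $u$. This point has $\sigma\ne\sigma_0$ and yields a false root, which proves Part 4. ∎
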